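# The Exact Worst-Case Concordance Index of Survival Curve Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a predicted survival curve is evaluated with the concordance index (C-index), it is reduced to one number, such as its mean or its median. No such summary is always optimal, because the best order of two patients can depend on the rest of the cohort. We determine exactly how much is lost. When a C-index of $c$ is achievable, the best guarantee of a deterministic summary of the true curves is $\max\{1/2,\,3c-2\}$. For randomized summaries it is $\max\{c^2+(1-c)^2,\,(3c-1)/2\}$. Below $c=3/4$, it is optimal to draw one survival time from each curve. Above $3/4$, it is optimal to draw between the quartiles. The impossibility results hold for arbitrary summaries, and extend to every trained score under covariate shift. As a consequence, the absolute loss has the best approximation factor among all pointwise losses, and we give an excess risk bound for it that allows the curves to cross.

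## 1 INTRODUCTION

Many survival models output a whole survival curve for each patient, while the C-index evaluates a single score per patient. The two are connected by a *summary*, a rule that turns a curve into a score. Common choices are the mean, the median, the survival probability at a fixed horizon, and the cumulative hazard summed over a time grid (Haider et al., 2020; Sonabend et al., 2022). Summaries also arise implicitly. If a training loss is an average of one term per patient, its unrestricted minimizer is a summary of the true curve.

Nowak-Vila, Elgui and Robin (2023) studied when such procedures maximize the C-index. They described nested families of models in which the mean, or some other score, orders every pair of patients correctly. They also observed that outside these families the maximizer can depend on the covariate distribution (their Proposition 3.8). A summary sees one patient at a time, so it cannot follow this dependence.

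This leaves a quantitative question. *How much concordance is lost by scoring each patient from their own curve alone, and which summary loses least?* We answer it exactly, at every level of achievable concordance. The contributions are the following.

- We compute the best guarantee of deterministic and of randomized summaries (Theorem 3.1). No deterministic summary is guaranteed to beat a constant score unless the achievable C-index exceeds $5/6$.
- The median has at most $3$ times the optimal discordance, and a random draw between the quartiles has at most $3/2$ times. Each factor is the best possible in its class.
- We show that every randomized score obeys a quadratic formula on a suitable family of curves (Theorem 3.5). It follows that no summary can uniformly amplify a winning probability below $3/4$.
- We derive consequences for training losses and covariate shift, together with excess risk bounds that accommodate censoring.

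**Related Work**

The closest work is Nowak-Vila et al. (2023), whose excess risk bounds assume that an optimal risk ordering exists and is the target of estimation. Sonabend et al. (2022) compare summaries on practical grounds. Gandy and Matcham (2022) show by example that quantiles and fixed-horizon probabilities can favor an incorrect model when hazards cross. We know of no earlier optimization of a worst-case guarantee over all summaries.

The threshold $3/4$ is classical for nontransitive dice (Usiskin, 1964; Trybuła, 1965). The largest winning probability that can hold all around a cycle of $n$ independent variables is $1-1/(4\cos^2(\pi/(n+2)))$, which increases to $3/4$ (Bogdanov, 2010; Komisarski, 2021). Extremal cycles rule out amplification at these isolated levels, whereas we need every level below $3/4$.

Two of our three achievability bounds use familiar ideas. The bound for the median is the elementary argument behind the threshold $3/4$, and median ranks have constant-factor guarantees in rank aggregation (Fagin et al., 2016). The bound for a single draw is the calculation used for the nearest neighbor rule (Cover and Hart, 1967) and for choosing a random input ranking (Ailon et al., 2008). The main work here is to show that nothing does better.

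Using Ramsey's theorem to make a rule order-invariant is a standard technique (Yao, 1981). The deterministic case of Theorem 3.5 is a version of the canonical ordering theorems of Leeb (see Prömel, 2013) and of Fishburn and Graham (1993). It is also close to the ordinal characterization of quantiles by Chambers (2007). We give a direct proof that covers randomized scores as well.

## 2 SETTING AND BACKGROUND

### 2.1 Survival Analysis

A *survival model* is the joint law of covariates $X\in\mathcal X\subset\mathbb R^d$ and a time-to-event $T\ge0$. The dimension and the law of $X$ are arbitrary. The conditional law $\mu_x$ of $T$ given $X=x$ has a density, and its survival curve is $S(t|x)$. Primes denote an independent copy.

For a law $\nu$ on $\mathbb R$, write $F_\nu$ for its distribution function and $Q_\nu(u)=\inf\{t:F_\nu(t)\ge u\}$ for its quantile function. The *margin* of $\nu$ over $\nu'$ is
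$$K(\nu,\nu')=\mathbb E\,\operatorname{sgn}(Y-Y'),\qquad Y\sim\nu,\ Y'\sim\nu'\text{ independent}.$$

### 2.2 Concordance Index

Scores are oriented like predicted times, so a risk is the negative of a score. A *score* is a kernel $\zeta=(\zeta_x)_{x\in\mathcal X}$. A patient with covariates $x$ receives a value $Z\sim\zeta_x$, drawn independently of their outcome and of other patients. The score is *deterministic* if $Z=g(X)$ for a function $g$. With the usual half credit for ties (Harrell et al., 1996),
$$C(\zeta)=\mathbb P\{Z>Z'\mid T>T'\}+\tfrac12\,\mathbb P\{Z=Z'\mid T>T'\}.$$
We call $1-C$ the *discordance*. Conditioning on the covariates gives
$$2C(\zeta)-1=\mathbb E\big[K(\mu_X,\mu_{X'})\,K(\zeta_X,\zeta_{X'})\big].\tag{1}$$
The triples $(X,T,Z)$ are i.i.d. across patients. So even for a randomized score, $C(\zeta)$ is the almost sure limit of the empirical C-index in a single growing cohort.

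Let $C^\star$ be the supremum of $C$ over deterministic scores. By (1),
$$2C^\star-1\le\mathbb E\,|K(\mu_X,\mu_{X'})|.\tag{2}$$
Following Nowak-Vila et al. (2023), a model has an *optimal risk ordering* if some $g$ satisfies $g(x)\ge g(x')\Rightarrow K(\mu_x,\mu_{x'})\ge0$ on the support of $X$. In that case (2) is an equality.

### 2.3 Summaries and Their Guarantees

**Definition 2.1 (Summary).** A *summary* is a measurable map $\Phi$ from laws on $\mathbb R_+$ to laws on $\mathbb R$. In any model it defines the score $\zeta_x=\Phi(\mu_x)$. It is *deterministic* if its values are point masses. Its *guarantee* at level $c\in[1/2,1)$ is
$$V(\Phi,c)=\inf\{C(\Phi):\text{ survival models with }C^\star\ge c\}.$$

A summary need not be monotone, continuous or invariant in any way. It is given the true curves, so estimation error plays no role until Section 4.

## 3 MINIMAX SUMMARIES FOR THE C-INDEX

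**Theorem 3.1.** *For every $c\in[1/2,1)$,*
$$\max_{\Phi\text{ deterministic}}V(\Phi,c)=V_{\rm det}(c):=\max\Big\{\frac12,\ 3c-2\Big\},$$
$$\max_{\Phi}V(\Phi,c)=V_{\rm rand}(c):=\begin{cases}c^2+(1-c)^2,&c\le3/4,\\ (3c-1)/2,&c\ge3/4.\end{cases}$$
*Both values are unchanged if only models with an optimal risk ordering are allowed.*

For example, when a C-index of $0.8$ is achievable, the best deterministic guarantee is $0.5$ and the best randomized guarantee is $0.7$. The last sentence of the theorem shows that the loss occurs even in cohorts with no cycle of preferences.

**Corollary 3.2.** *The smallest possible worst-case values over all survival models are as follows.*

| | Deterministic summaries | All summaries |
|---|---|---|
| Approximation factor $(1-C)/(1-C^\star)$ | $3$ | $3/2$ |
| Regret $C^\star-C$ | $1/2$ | $1/8$ |

We first describe the optimal summaries, and then explain why they cannot be improved. All proofs are in the supplementary material.

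### A. Three Summaries Attain the Bounds

Consider the following scores for a law $\nu$:

- the **median** $Q_\nu(1/2)$;
- the **full draw** $Q_\nu(\xi)$, with $\xi$ uniform on $(0,1)$;
- the **interquartile draw** $Q_\nu(\xi)$, with $\xi$ uniform on $[1/4,3/4]$.

**Proposition 3.3.** *In every survival model,*
$$C(\text{median})\ge3C^\star-2,\qquad C(\text{full draw})\ge (C^\star)^2+(1-C^\star)^2,$$
$$C(\text{interquartile draw})\ge\frac{3C^\star-1}{2}.$$

Together with the constant summary, these attain the values in Theorem 3.1.

### B. No Score Does Better

The converse holds in a stronger form. One finite collection of curves defeats every score, provided that the cohort is chosen after the score.

**Theorem 3.4.** *Let $c\in[1/2,1)$ and $\varepsilon>0$. There are a finite set $\mathcal X$ and conditional laws $(\mu_x)_{x\in\mathcal X}$ with the following property. For every score $\zeta$ on $\mathcal X$, some law of $X$ gives a model with an optimal risk ordering in which*
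$$C^\star\ge c\qquad\text{and}\qquad C(\zeta)\le V_{\rm rand}(c)+\varepsilon.$$
*If $\zeta$ is deterministic, then $V_{\rm rand}$ can be replaced by $V_{\rm det}$.*

The covariates in this construction are increasing tuples $a=(a_1<\dots<a_k)$ of positive integers, with
$$\mu_a=\frac1k\sum_{i=1}^k\operatorname{Unif}[a_i,a_i+1],\qquad K(\mu_a,\mu_b)=\frac1{k^2}\sum_{i,j}\operatorname{sgn}(a_i-b_j).\tag{3}$$
We identify such a tuple with the set of its entries. The first step describes an arbitrary score on a well-chosen subfamily.

**Theorem 3.5 (Structure of scores).** *For each $k\ge3$ there is an integer $N(k)$ with the following property. Assign a law $\zeta_a$ on $\mathbb R$ to each $k$-subset $a$ of a set of $N(k)$ integers. Then there are a subset $H$ of size $k^2$, a probability vector $\lambda\in\mathbb R^k$, and a symmetric matrix $M$ with $|M_{ij}|\le\lambda_i\lambda_j$, such that*
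$$\Big|K(\zeta_a,\zeta_b)-\sum_{i,j}M_{ij}\operatorname{sgn}(a_i-b_j)\Big|\le\frac2k\qquad\text{for all disjoint }a,b\subset H.\tag{4}$$
*If all $\zeta_a$ are point masses, one can instead obtain $K(\zeta_a,\zeta_b)=s\operatorname{sgn}(a_i-b_i)$ on these pairs, for a fixed index $i$ and a fixed $s\in\{-1,0,1\}$.*

The matrix $M=\lambda\lambda^\top$ corresponds to reporting $a_i$ with probability $\lambda_i$, which is a random quantile. The theorem therefore reduces the problem to a question about distributions of quantile levels. The second step answers that question. Here $|I|$ denotes length.

**Proposition 3.6.** *Let $\lambda$ be a probability measure on $[0,1]$, let $\tau\in[0,1/2]$, and let $\varepsilon>0$. There is a finite family of disjoint open intervals $I\subset(0,1)$ with*
$$\sum_I\lambda(I)^2\le\tau\qquad\text{and}\qquad\sum_I|I|^2\ge\tau-\varepsilon.$$

When $1/\tau$ is an integer, it suffices to cut at equally spaced quantiles and apply the Cauchy–Schwarz inequality. For the other values we use a recursive construction. The statement fails for every $\tau\in(1/2,1)$, as $\lambda=\delta_{1/2}$ shows. This is the source of the transition at $c=3/4$.

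The third step turns these intervals into a group of patients.

**Proposition 3.7.** *In the setting of Theorem 3.5, let $\tau\in(0,1/2]$. There are tuples $a^1,\dots,a^k$ and a number $\theta$ with $|\theta-\tau|\le4/k$ such that, for all $t>t'$,*
$$K(\mu_{a^t},\mu_{a^{t'}})=\theta,\qquad K(\zeta_{a^t},\zeta_{a^{t'}})\le\tau+\frac2k.$$
*If all $\zeta_a$ are point masses, one can instead obtain one of two alternatives:*

1. *$|\theta-\tau|\le4/k$, and all these score margins equal $-1$;*
2. *$\theta=1$, and all these score margins equal $0$.*

### C. Winning Probabilities Below 3/4 Cannot Be Amplified

Say that $p\in(1/2,1)$ is *amplifiable* if there are a summary $\Phi$ and $p'>p$ such that
$$\mathbb P\{Y>Y'\}\ge p\ \Longrightarrow\ \mathbb P\{Z>Z'\}\ge p'$$
for all laws $\nu,\nu'$ on $\mathbb R_+$ with densities. Here $Y\sim\nu$, $Y'\sim\nu'$, $Z\sim\Phi(\nu)$ and $Z'\sim\Phi(\nu')$ are independent.

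**Corollary 3.8.** *Every $p>3/4$ is amplifiable, with $p'=1$. No $p<3/4$ is amplifiable.*

Thus, below $3/4$, knowing an entire distribution gives no worst-case advantage over observing one sample from it.

## 4 ESTIMATION AND EXCESS RISK BOUNDS

### 4.1 Estimation Procedures

**Pointwise losses.** Consider a risk $\mathbb E\,\ell(g(X),T)$, where $g$ takes values in any prediction space and a fixed link converts predictions into real scores. Suppose that the conditional minima are attained, and fix a rule for choosing among them. The unrestricted minimizer at $x$ then depends only on $\mu_x$, so it defines a deterministic summary.

By Corollary 3.2, no such loss has an approximation factor below $3$. The absolute loss attains $3$, because its minimizer is the median. In contrast, the Fenchel–Young losses of Nowak-Vila et al. (2023, Theorem 4.1) rank patients by their mean. Section 5 shows that the guarantee of the mean is $0$ at every level $c<1$.

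**Losses that couple patients.** Minimizers of the Cox partial likelihood or of a smoothed C-index depend on the training cohort, so they are not summaries. Once trained, however, they are fixed scores, and Theorem 3.4 applies. Under unrestricted covariate shift, no method of training a deterministic score guarantees more than $V_{\rm det}$.

### 4.2 Excess Risk Bounds

Let $T_c$ be a continuous censoring time, independent of $(X,T)$, with $G(t)=\mathbb P\{T_c>t\}>0$. We observe $U=T\wedge T_c$ and $\Delta=1(T\le T_c)$. Inverse probability weighting expresses the absolute loss as
$$\mathcal R(g)=\mathbb E\,\frac{\Delta\,|g(X)-U|}{G(U)}=\mathbb E\,|g(X)-T|.$$
Write $\mathcal R^\star$ for its infimum.

**Theorem 4.1.** *Suppose that $\mathbb E\,T<\infty$ and that the conditional densities are bounded by $L$. Then every $g$ satisfies*
$$1-C(g)\le3(1-C^\star)+4\sqrt{L\,(\mathcal R(g)-\mathcal R^\star)}.$$

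This is a counterpart of Theorem 4.5 of Nowak-Vila et al. (2023) that needs no ordering assumption. The factor $3$ is the unavoidable cost of removing that assumption.

The randomized summaries are also stable under estimation error. Let $[y]$ denote $y$ clipped to $[1/4,3/4]$.

**Proposition 4.2.** *Suppose that draws are made from estimated survival curves $\hat S$. The bounds of Proposition 3.3 for the full draw and the interquartile draw decrease by at most*
$$2\,\mathbb E\sup_t|\hat S(t|X)-S(t|X)|\qquad\text{and}\qquad4\,\mathbb E\sup_t\big|[\hat S(t|X)]-[S(t|X)]\big|,$$
*respectively.*

In particular, the interquartile draw requires no extrapolation of a curve beyond its upper quartile.

## 5 EXAMPLES

We illustrate the results on three models that can be solved exactly. Let $X$ and $\xi$ be independent and uniform on $[0,1]$, and let $\eta>0$ be small.

- **Location model.** $T=X+\xi$.
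- **Rare late survivors.** $T-\eta\xi$ equals $X$ with probability $1-\eta$, and $(3-2X)/\eta$ otherwise.
- **Reversed middle.** $T-\eta\xi$ equals $X$, $3-X$ or $4+X$, with probabilities $(1-\eta)/2$, $\eta$ and $(1-\eta)/2$.

The table gives the C-indices, in the limit $\eta\to0$ for the last two rows.

| Model | $C^\star$ | Mean | Median | Full draw | Interquartile draw |
|---|---|---|---|---|---|
| Location | $3/4$ | $3/4$ | $3/4$ | $2/3$ | $691/960$ |
| Rare late survivors | $1$ | $0$ | $1$ | $1$ | $1$ |
| Reversed middle | $3/4$ | $3/4$ | $1/4$ | $5/8$ | $5/8$ |

All entries follow from (1). In the first row, $d=|X-X'|$ has density $2(1-d)$, the true margin is $1-(1-d)^2$, and the interquartile margin is $1-(1-2d)_+^2$. In the other two rows, the true margin and the margins of both draws tend to $\operatorname{sgn}(x-x')$ and $\frac12\operatorname{sgn}(x-x')$, respectively. The mean decreases in $x$ in the second row, and the median decreases in $x$ in the third.

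**Scope.** The first row shows that randomization has a cost in well-behaved models. The curves in Theorem 3.4 are multimodal, and $N(k)$ is a Ramsey number. We do not determine the optimal guarantees under shape constraints or under bounded covariate shift.

---

# Supplementary Materials

**Outline.** Appendix A proves the three achievability bounds, then the ingredients of the converse, and finally Theorems 3.4 and 3.1 with their corollaries. Appendix B proves the excess risk bounds. The only external result used is the finite Ramsey theorem (Ramsey, 1930): given $r$, $h$ and a number of colors, every coloring of the $r$-subsets of a sufficiently large finite set is constant on the $r$-subsets of some set of size $h$.

## A PROOF OF RESULTS FROM SECTION 3

Let $d_\infty(\nu,\nu')=\sup_t|F_\nu(t)-F_{\nu'}(t)|$. The margin is antisymmetric, and $K(\nu,\nu')=\int(1-F_\nu(t)-F_\nu(t-))\,d\nu'(t)$. Hence
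$$|K(\nu_1,\nu_2)-K(\nu_1',\nu_2')|\le2d_\infty(\nu_1,\nu_1')+2d_\infty(\nu_2,\nu_2').\tag{5}$$

### A.1 Proof of Proposition 3.3

**Full draw.** By (1), Jensen's inequality and (2),
$$2C-1=\mathbb E\,K(\mu_X,\mu_{X'})^2\ge(2C^\star-1)^2.$$
This is the stated bound.

For the other two summaries, fix laws $\nu,\nu'$ with densities. Let $K=K(\nu,\nu')$, and let $K_\Phi$ be the margin of their summaries. By (1) and (2), it suffices to show that $KK_\Phi\ge3|K|-2$ for the median and $KK_\Phi\ge(3|K|-1)/2$ for the interquartile draw. By symmetry, assume $K\ge0$. Put $p=\mathbb P\{Y<Y'\}=(1-K)/2$.

**Median.** If $Q_\nu(1/2)>Q_{\nu'}(1/2)$, then $KK_\Phi=K\ge3K-2$. Otherwise
$$p\ge\mathbb P\{Y<Q_\nu(1/2)\}\,\mathbb P\{Y'>Q_{\nu'}(1/2)\}=\tfrac14.$$
Then $K\le1/2$, so $KK_\Phi\ge-K\ge3K-2$.

**Interquartile draw.** Let
$$R=\{(u,v)\in(0,1)^2:Q_\nu(u)<Q_{\nu'}(v)\},\qquad R_0=R\cap[1/4,3/4]^2.$$
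The set $R$ has area $p$, and is closed under decreasing $u$ and increasing $v$. Write $e/4$ for the area of $R_0$. The draws have densities, so $K_\Phi=1-2e$, and the desired inequality becomes
$$2e(1-2p)\le p.$$

Assume $e>0$, the other case being trivial. Let $P_1,P_2$ be the projections of $R_0$ on the two axes. Then $|P_1||P_2|\ge e/4$, so $|P_1|+|P_2|\ge\sqrt e$. The set $R$ contains the four disjoint sets
$$R_0,\qquad P_1\times(\tfrac34,1),\qquad(0,\tfrac14)\times P_2,\qquad(0,\tfrac14)\times(\tfrac34,1).$$
Consequently
$$p\ge\frac e4+\frac{\sqrt e}4+\frac1{16}\ge\frac{\sqrt e}2.$$
Thus $e\le4p^2$, and $2e(1-2p)\le p\cdot8p(1-2p)\le p$. ∎

### A.2 Proof of Theorem 3.5

Let $\mathbb R^k_<$ be the set of strictly increasing real $k$-tuples. The *order type* of a pair $(a,b)$ is the matrix $(\operatorname{sgn}(a_i-b_j))_{i,j}$.

**Lemma A.1.** *Let $\mathcal L$ be a finite set, and consider a total preorder on $\mathcal L\times\mathbb R^k_<$. Let $\sigma_{\ell\ell'}(a,b)$ be $1$, $0$ or $-1$ according as $(\ell,a)$ is above, tied with or below $(\ell',b)$. Suppose that $\sigma_{\ell\ell'}(a,b)$ depends on $(a,b)$ only through its order type. Then there are indices $i(\ell)$ and signs $s(\ell)\in\{-1,0,1\}$ such that:*

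*(i) if $a_{i(\ell)}\ne b_{i(\ell)}$, then $\sigma_{\ell\ell}(a,b)=s(\ell)\operatorname{sgn}(a_{i(\ell)}-b_{i(\ell)})$;*

*(ii) on pairs with $a_{i(\ell)}\ne b_{i(\ell')}$, the function $\sigma_{\ell\ell'}$ depends only on $\operatorname{sgn}(a_{i(\ell)}-b_{i(\ell')})$.*

*Proof.* (i) Fix $\ell$. Call a move from $a$ to $b$ *short* if $\max(a_j,b_j)<\min(a_{j+1},b_{j+1})$ for all $j<k$. The order type of a short move is determined by the signs of the coordinates of $b-a$. We may therefore define
$$h(y)=\sigma_{\ell\ell}(a+ty,a),\qquad y\in\mathbb R^k,$$
using any $a$ and any sufficiently small $t>0$. The function $h$ is odd and depends only on the signs of the coordinates of $y$. Transitivity gives
$$h(y)\ge0,\ h(y')\ge0\ \Longrightarrow\ h(y+y')=\max\{h(y),h(y')\}.\tag{6}$$
The segment between any two points of $\mathbb R^k_<$ can be cut into finitely many short moves in the same direction. Hence $\sigma_{\ell\ell}(a,b)=h(a-b)$ for all $a,b$.

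Let $e_j$ be the coordinate vectors, and put $s_j=h(e_j)$. If every $s_j$ is zero, then $h\equiv0$ by (6), and we take $s(\ell)=0$ and $i(\ell)=1$.

Otherwise, put $f_j=s_je_j$ for the indices with $s_j\ne0$. On these indices, the relation $h(f_j-f_{j'})\ge0$ is complete because $h$ is odd, and transitive by (6). Let $i$ be a greatest element. For any $y$ with $s_iy_i>0$, write
$$y=\frac{y_i}{k}e_i+\sum_{j\ne i}\Big(\frac{y_i}{k}e_i+y_je_j\Big).$$
The first term has $h=1$, and each term in parentheses has $h\ge0$. Indeed, this follows from (6) when $h(y_je_j)\ge0$, and otherwise the term has the same signs as $f_i-f_j$. So $h(y)=1$ by (6). Since $h$ is odd, (i) holds with $i(\ell)=i$ and $s(\ell)=s_i$.

(ii) Put $i=i(\ell)$ and $j=i(\ell')$. Suppose that $a_i-b_j$ and $a'_i-b'_j$ have the same nonzero sign. Choose small nonzero $\eta,\eta'$ with $s(\ell)\eta\ge0$ and $s(\ell')\eta'\le0$. There is an increasing affine map of $\mathbb R$ sending $a'_i$ to $a_i+\eta$ and $b'_j$ to $b_j+\eta'$. Let $(a'',b'')$ be the image of $(a',b')$.

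By (i), $(\ell,a'')$ is weakly above $(\ell,a)$, and $(\ell',b'')$ is weakly below $(\ell',b)$. Therefore
$$\sigma_{\ell\ell'}(a',b')=\sigma_{\ell\ell'}(a'',b'')\ge\sigma_{\ell\ell'}(a,b).$$
Exchanging the two pairs gives equality. ∎

We now prove the theorem. For $\ell\in\mathcal L=\{1,\dots,k\}$, put
$$q_\ell(a)=Q_{\zeta_a}\Big(\frac{\ell-1/2}{k}\Big),\qquad\sigma_{\ell\ell'}(a,b)=\operatorname{sgn}\big(q_\ell(a)-q_{\ell'}(b)\big).$$
The law $k^{-1}\sum_\ell\delta_{q_\ell(a)}$ is within $1/(2k)$ of $\zeta_a$ in $d_\infty$. By (5),
$$\Big|K(\zeta_a,\zeta_b)-\frac1{k^2}\sum_{\ell,\ell'}\sigma_{\ell\ell'}(a,b)\Big|\le\frac2k.\tag{7}$$

Color each $2k$-subset $Y$ by the table of all values $\sigma_{\ell\ell'}(a,b)$ with $a,b\subset Y$, indexing $a$ and $b$ by their positions in $Y$. The number of colors is bounded in terms of $k$. For $N(k)$ large enough, there is a monochromatic set of size $k^2+k$. Let $H$ consist of its $k^2$ smallest elements.

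For $a,b\subset H$, the union $a\cup b$ can be padded to size $2k$ with the discarded elements, without changing the positions of $a$ and $b$. Thus, on $H$, each $\sigma_{\ell\ell'}$ depends only on the order type. Extend it to real tuples by order type. Since $k^2\ge3k$, any three real tuples have an order-isomorphic copy in $H$. The extension is therefore a total preorder, and Lemma A.1 applies.

By part (ii), for disjoint $a,b$ we can write
$$\sigma_{\ell\ell'}(a,b)=A_{\ell\ell'}+B_{\ell\ell'}\operatorname{sgn}(a_{i(\ell)}-b_{i(\ell')}),\qquad|B_{\ell\ell'}|\le1.$$
The identity $\sigma_{\ell'\ell}(b,a)=-\sigma_{\ell\ell'}(a,b)$ shows that $A$ is antisymmetric and $B$ is symmetric. So $A$ cancels in (7), and (4) holds with
$$\lambda_i=\frac{\#\{\ell:i(\ell)=i\}}k,\qquad M_{ij}=\frac1{k^2}\sum_{i(\ell)=i,\ i(\ell')=j}B_{\ell\ell'}.$$
For point masses, run the same argument with a single level $\ell$ and use part (i). ∎

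### A.3 Proof of Proposition 3.6

We first construct the quantile levels at which the interval will be cut.

**Lemma A.2.** *Let $1/4<\tau<1/2$. There are $n\ge2$, $\kappa\in[0,1/2]$ and $0=u_0<u_1<\dots<u_n=1$ such that $u_1=1-u_{n-1}\le1/2$,*
$$(1-u_1)^2+\kappa u_1^2=\tau,\qquad\text{and}\qquad u_{i-1}^2+(1-u_i)^2=\tau\quad(1<i<n).$$

*Proof.* If $\tau\le3/8$, take $n=2$, $u_1=1/2$ and $\kappa=4\tau-1$. From now on assume $\tau>3/8$. Define
$$\psi(u)=1-\sqrt{\tau-u^2},\qquad z=\sqrt{\tau/2},\qquad\gamma=\tfrac12-\tau>0.$$
The map $\psi$ is increasing on $[0,\sqrt\tau]$, an interval containing $[0,1/2]$. Also $z<1/2$ and $\psi(z)=1-z$. We look for an admissible $u_1$ whose orbit under $\psi$ hits $z$ or $1/2$. The sequence can then be completed by reflection.

*Step 1: a length contracted by $\psi$.* Put
$$W(u)=u^2+(1-u)^2-\tau=\gamma+2(u-\tfrac12)^2,\qquad\Lambda(I)=\int_I\frac{du}{W(u)}.$$
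For $v=\psi(u)$ we have
$$W(u)=(v-u)(2-u-v),\qquad W(v)=(v-u)(u+v).\tag{8}$$
Adding these gives $\psi(u)-u\ge\gamma$. Since $\psi'(u)=u/(1-v)$,
$$\frac{\psi'(u)W(u)}{W(v)}=1-\frac{(v-u)(1-u-v)}{(1-v)(u+v)}.$$
This is at most $1$ for $u\le z$. Hence $\psi^{-1}$ does not decrease the $\Lambda$-length of subintervals of $[\psi(0),1-z]$.

On $[z,1-z]$ we have $W\le W(z)=1-2z$. Therefore
$$\Lambda([z,\tfrac12])=\Lambda([\tfrac12,1-z])\ge\tfrac12.\tag{9}$$

*Step 2: admissible starting points.* Put
$$\delta=\psi(0)=1-\sqrt\tau,\qquad\beta=\psi(\delta)=1-\sqrt{2\sqrt\tau-1},\qquad\alpha=\beta-\tfrac3{16}\beta^2.$$
Then $\delta=\beta-\beta^2/2<\alpha<\beta$, and $0.356<\beta<0.53$. Let $D=\gamma+2(\alpha-\frac12)(\beta-\frac12)$. Using $\tau=(1-\delta)^2$ and $W(\beta)=\beta^2-\delta^2$, direct expansion gives
$$\alpha^2+2(1-\alpha)^2-2\tau=\beta^2\Big(-\frac14+\frac78\beta-\frac{101}{256}\beta^2\Big),\tag{10}$$
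$$D-2(\beta-\alpha)=W(\beta)-(\beta-\alpha)(1+2\beta)=\beta^2\Big(-\frac3{16}+\frac58\beta-\frac14\beta^2\Big).\tag{11}$$
Both quadratics in parentheses are increasing on $[0,1]$. At $0.356$ they exceed $0.011$ and $0.003$, respectively. So (10) and (11) are positive.

The function $(1-u)^2+u^2/2$ decreases on $[0,2/3]$. By (10), every $u\in[\delta,\alpha]$ thus satisfies
$$(1-u)^2\le\tau\le(1-u)^2+u^2/2.\tag{12}$$

Next, substitute $y=\sqrt{2/\gamma}\,(u-1/2)$ in the integral defining $\Lambda$. For $y<y'$ with $1+yy'>0$, we have $\arctan y'-\arctan y\le(y'-y)/(1+yy')$. At the endpoints $\alpha,\beta$, the denominator is $D/\gamma>0$. Hence, by (11),
$$\Lambda([\alpha,\beta])\le\frac{\beta-\alpha}{D}<\frac12.\tag{13}$$

*Step 3: hitting the center.* Let $j\ge0$ be the last index with $w:=\psi^j(\delta)\le1/2$. It exists because $\delta<1/2$ and each step has size at least $\gamma$. The map $\psi^j$ sends $[\delta,\beta)$ onto $[w,\psi(w))$. This last interval contains $I=[z,1/2]$ if $w\le z$, and contains $I=[1/2,1-z]$ otherwise.

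By Step 1 and (9), the interval $\psi^{-j}(I)\subset[\delta,\beta)$ has $\Lambda$-length at least $1/2$. By (13), its left endpoint $u_1$ lies in $[\delta,\alpha)$. Then (12) provides $\kappa\in[0,1/2]$.

Set $u_{i+1}=\psi(u_i)$ for $1\le i\le j$, so that $u_{j+1}\in\{z,1/2\}$. Add the reflected points $1-u_i$, listing $1/2$ only once, and the endpoints $0$ and $1$. The relation $u^2+(1-v)^2=\tau$ is invariant under $(u,v)\mapsto(1-v,1-u)$, and it holds for $(z,1-z)$. So the resulting sequence has all the required properties. ∎

We prove Proposition 3.6 with $\varepsilon=2^{-h}$ by induction on $h\ge1$, simultaneously for all $\lambda$ and $\tau$. For $h=1$, the empty family works.

Assume the statement for $h$. By rescaling, for each open interval $J\subset(0,1)$ and each $\kappa\in[0,1/2]$, there is a family inside $J$ with
$$\sum\lambda(I)^2\le\kappa\,\lambda(J)^2,\qquad\sum|I|^2\ge(\kappa-2^{-h})_+\,|J|^2.$$
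If $\lambda(J)=0$, take $J$ itself. Call such a family a *$\kappa$-family in $J$*. Empty intervals are discarded throughout. We also use that $\lambda((0,Q_\lambda(u)))\le u$ and $\lambda((Q_\lambda(u),1))\le1-u$.

**Case $\tau=1/2$.** Take $(0,v)$ and $(v,1)$ with $v=Q_\lambda(1/2)$, and note that $v^2+(1-v)^2\ge1/2$.

**Case $\tau\le1/4$.** Take a $2\tau$-family in each of these two intervals. The squared masses sum to at most $\tau$. The squared lengths sum to at least $(2\tau-2^{-h})_+/2\ge\tau-2^{-h-1}$.

**Case $1/4<\tau<1/2$.** Take the sequence of Lemma A.2. Put $v_0=0$, $v_n=1$, and $v_i=Q_\lambda(u_i)$ for $0<i<n$. Let $i\ge1$ be the first index with $v_i\le u_i$. Then also $v_{i-1}\ge u_{i-1}$.

- If $1<i<n$, take $(0,v_{i-1})$ and $(v_i,1)$. Their squared masses sum to at most $u_{i-1}^2+(1-u_i)^2=\tau$, and their squared lengths sum to at least this value.
- If $i=1$, take $(v_1,1)$ together with a $\kappa$-family in $(0,v_1)$. The squared masses sum to at most $(1-u_1)^2+\kappa u_1^2=\tau$. We have $v_1\le u_1\le1/2$, and $(1-v)^2+\kappa v^2$ decreases on $[0,1/2]$. So the squared lengths sum to at least
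$$(1-v_1)^2+\kappa v_1^2-2^{-h}v_1^2\ge\tau-2^{-h-2}.$$
- If $i=n$, take $(0,v_{n-1})$ together with a $\kappa$-family in $(v_{n-1},1)$. Since $1-v_{n-1}\le1-u_{n-1}=u_1$, the same calculation applies.

This proves the statement for $h+1$. ∎

### A.4 Proof of Proposition 3.7

Take $H$, $\lambda$ and $M$ from Theorem 3.5.

**From signed blocks to patients.** Suppose that $\{1,\dots,k\}$ is partitioned into blocks $J$ of consecutive indices, each with a sign $\epsilon_J\in\{-1,1\}$. We distribute the $k^2$ elements of $H$, in increasing order, among $k$ disjoint tuples.

Process the blocks from left to right. For the block $J$, split the next $k\cdot\#J$ elements into $k$ consecutive packets of size $\#J$. Give these packets to $a^1,\dots,a^k$ in that order if $\epsilon_J=1$, and in the reverse order otherwise.

For $t>t'$, the sign of $a^t_i-a^{t'}_j$ is $\epsilon_J$ when $i$ and $j$ lie in the same block $J$. It is $\operatorname{sgn}(i-j)$ otherwise, and these terms cancel against any symmetric matrix. So (3) and (4) give
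$$K(\mu_{a^t},\mu_{a^{t'}})=\theta:=\sum_J\epsilon_J\Big(\frac{\#J}k\Big)^2,\qquad K(\zeta_{a^t},\zeta_{a^{t'}})\le\sum_J\epsilon_J\sum_{i,j\in J}M_{ij}+\frac2k.\tag{14}$$

**Choice of blocks.** Identify $\lambda$ with the measure $\sum_i\lambda_i\delta_{i/k}$, and apply Proposition 3.6 with $\varepsilon=1/k$. After shrinking the intervals if necessary,
$$\sum\lambda(I)^2\le\tau,\qquad\tau-\frac1k\le\sum|I|^2\le\tau.$$
Make each nonempty set $J_I=\{i:i/k\in I\}$ a block with sign $+1$. Make each remaining index $i$ a singleton block, with a sign such that $\epsilon_{\{i\}}M_{ii}\le0$. Since $|M_{ij}|\le\lambda_i\lambda_j$, the score margin in (14) is at most $\tau+2/k$.

For each interval, $\#J_I/k$ differs from $|I|$ by at most $1/k$. Hence
$$\sum_I\Big|\Big(\frac{\#J_I}k\Big)^2-|I|^2\Big|\le\frac1k\sum_I\Big(\frac{\#J_I}k+|I|\Big)\le\frac2k.$$
The remaining singletons contribute at most $1/k$ to $\theta$ in absolute value. Thus $|\theta-\tau|\le4/k$.

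**Point masses.** Here the score margin is $s\operatorname{sgn}(a_i-b_i)$. If $s=0$, a single positive block gives the second alternative. If $s\ne0$, start from $(0,i/k)$ and $(i/k,1)$, whose squared lengths sum to at least $1/2$. Shrink them until this sum is $\tau$. Form blocks as above, giving the remaining singletons the sign $-s$. The index $i$ is one of these singletons, so the first alternative holds. ∎

### A.5 Proof of Theorems 3.4 and 3.1

In terms of $\tau=2c-1$, the two claimed values are
$$2V_{\rm det}-1=\max\{0,3\tau-2\},\qquad2V_{\rm rand}-1=\begin{cases}\tau^2,&\tau\le1/2,\\(3\tau-1)/2,&\tau\ge1/2.\end{cases}$$
These functions are continuous. We may therefore fix $\tau\in(2c-1,1)$ close to $2c-1$, and prove the bounds at this $\tau$ up to errors that vanish as $k\to\infty$. All $O(1/k)$ terms below are uniform in the score.

**Case $\tau\le1/2$.** Let $\mathcal X$ consist of the $k$-subsets of $\{1,\dots,N(k)\}$, with the laws (3). Given $\zeta$, let $X$ be uniform on the tuples of Proposition 3.7. For large $k$ we have $\theta>0$, so $g(a^t)=t$ is an optimal risk ordering. By (1),
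$$2C^\star-1=(1-1/k)\,\theta=\tau+O(1/k),$$
$$2C(\zeta)-1\le(1-1/k)\,\theta\,(\tau+2/k)=\tau^2+O(1/k).$$
For a deterministic score, either alternative of Proposition 3.7 gives $C(\zeta)\le1/2$, and $C^\star\ge c$ for large $k$.

**Case $\tau>1/2$.** Put $\rho=2(1-\tau)\in(0,1)$. Choose a probability vector $(w_1,\dots,w_r)$ with $\sum_jw_j^2=\rho$, which is possible when $r\ge1/\rho$. Split $\{1,\dots,rN(k)\}$ into $r$ consecutive windows of size $N(k)$. Let $\mathcal X$ consist of the $k$-subsets of each window.

In each window, apply Proposition 3.7 with parameter $1/2$. Let $X$ fall in the $j$th group with probability $w_j$, uniformly within that group. A patient from a later window outlives one from an earlier window almost surely. So, for large $k$, ordering by window and then by $t$ is an optimal risk ordering.

Two patients fall in different windows with probability $1-\rho$, and such a pair contributes at most $1$ to (1). Therefore
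$$2C^\star-1=1-\rho+\frac\rho2+O(1/k)=\tau+O(1/k),$$
$$2C(\zeta)-1\le1-\rho+\frac\rho4+O(1/k)=\frac{3\tau-1}2+O(1/k).$$

Now let $\zeta$ be deterministic. If some window gives the second alternative of Proposition 3.7, use that group alone. Then $2C^\star-1=1-1/k$ and $C(\zeta)=1/2$. Otherwise, use the first alternative in every window. The estimate for $C^\star$ is unchanged, and
$$2C(\zeta)-1\le1-\rho-\frac\rho2+O(1/k)=3\tau-2+O(1/k).$$

Taking $k$ large proves Theorem 3.4. Applying it to $\zeta_x=\Phi(\mu_x)$ bounds the guarantee of every summary, using only models with an optimal risk ordering. Proposition 3.3 and the constant summary attain these bounds, because the right-hand sides in that proposition increase in $C^\star\ge1/2$. This proves Theorem 3.1. ∎

### A.6 Proof of Corollary 3.2

Proposition 3.3 gives the factor $3$ for the median and the factor $3/2$ for the interquartile draw. Theorem 3.4 with $c=9/10$ shows that neither can be lowered.

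The full draw has regret at most $(2C^\star-1)(1-C^\star)\le1/8$. Theorem 3.4 with $c=3/4$ gives the matching lower bound.

Every deterministic score satisfies $C(g)=1-C(-g)\ge1-C^\star$. The median therefore has regret at most $\min\{2-2C^\star,\,2C^\star-1\}\le1/2$. Conversely, apply Proposition 3.7 with $\tau=1/2$ to a deterministic summary. On the resulting uniform cohort, $(C^\star,C)$ is within $O(1/k)$ of $(3/4,1/4)$ or of $(1,1/2)$. In both cases the regret tends to $1/2$. ∎

### A.7 Proof of Corollary 3.8

If $\mathbb P\{Y>Y'\}>3/4$, then the median of $Y$ exceeds that of $Y'$, by Section A.1. So the median amplifies every $p>3/4$ to $1$.

Let $p<3/4$ and $p'>p$. Choose $\tau$ with $2p-1<\tau<\min\{1/2,\,2p'-1\}$. For any summary and large $k$, Proposition 3.7 gives two laws with margin above $2p-1$ whose summaries have margin below $2p'-1$. For this pair, $\mathbb P\{Y>Y'\}>p$ and $\mathbb P\{Z>Z'\}<p'$. ∎

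## B PROOF OF RESULTS FROM SECTION 4

### B.1 Proof of Theorem 4.1

Put $\eta(x)=|F_{\mu_x}(g(x))-1/2|$. Consider a pair with $K=K(\mu_x,\mu_{x'})\ge0$. If $g(x)\le g(x')$, then
$$\frac{1-K}2=\mathbb P\{T<T'\mid x,x'\}\ge\big(\tfrac12-\eta(x)\big)\big(\tfrac12-\eta(x')\big)\ge\frac14-\frac{\eta(x)+\eta(x')}2,$$
so that $K\le1/2+\eta(x)+\eta(x')$. If $g(x)>g(x')$, the pair contributes $K\ge3K-2$ to (1). By symmetry, every pair thus satisfies
$$K\operatorname{sgn}(g(x)-g(x'))\ge3|K|-2-4\big(\eta(x)+\eta(x')\big).$$
Taking expectations and using (1) and (2),
$$1-C(g)\le3(1-C^\star)+4\,\mathbb E\,\eta(X).$$

Let $m(x)$ be the conditional median. The function $F_{\mu_x}$ is nondecreasing and $L$-Lipschitz. Hence
$$\mathbb E\big[\,|g(x)-T|-|m(x)-T|\ \big|\ X=x\big]=2\int_{m(x)}^{g(x)}\big(F_{\mu_x}(t)-\tfrac12\big)\,dt\ge\frac{\eta(x)^2}{L}.$$
It follows that $\mathbb E\,\eta(X)^2\le L(\mathcal R(g)-\mathcal R^\star)$. Jensen's inequality completes the proof. ∎

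### B.2 Proof of Proposition 4.2

By (1) and (5), any two scores satisfy
$$|C(\hat\zeta)-C(\zeta)|\le2\,\mathbb E\,d_\infty(\hat\zeta_X,\zeta_X).$$
The full draw from a curve $S$ has survival function $S$, and the interquartile draw has survival function $2[S]-1/2$. Substituting these expressions gives the two bounds. ∎
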